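\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\B}{\mathcal B}

\begin{document}
\title{Integrative Learning of Individualized Treatment Rules from Trial Networks That Share Only a Treatment Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trials used to learn individualized treatment rules often compare different pairs of treatments and record response on different scales. Bian et al.\ (2026) link two such trials by a fusion penalty that rewards agreement about a shared comparator, and they suggest the same device for larger networks. We ask when this penalty is free of bias and how much can then be gained. It is Fisher consistent exactly when its weights are arranged in triangles, in which case it counts cyclic recommendations. Penalizing cycles presumes only that each patient has a ranking of the treatments that all trials respect. Under this assumption we determine the minimax average regret on every network, within one logarithmic factor. Suppose the trials sample one population, the rules have VC dimension $v$, the margin exponent is $\alpha$, and each trial has $n$ patients, at least $v$ times the largest degree of the network. A trial whose less studied treatment appears in $\delta$ trials then contributes
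\[
\min\bigl[\{v/(n\delta)\}^{1/2},\ (v/n)^{(1+\alpha)/(2+\alpha)}\bigr].
\]
Without a margin condition, a shared ranking is therefore worth as much as the consistency equations of network meta-analysis, up to the logarithm. With one, it helps only when $\delta$ exceeds $(n/v)^{\alpha/(2+\alpha)}$. We also find the dependence on population overlap, and the exact order, logarithm included, for selecting the best acyclic rules on any bipartite network.
\end{abstract}

\section{Introduction}
For a disorder such as major depression, many treatments are available and patients differ in which one serves them best. An individualized treatment rule (ITR) makes this choice from baseline characteristics and can be learned from a randomized trial \citep{qian,zhao}. One trial gives limited precision. With $n$ patients and a class of rules of VC dimension $v$, the worst-case regret has order $(v/n)^{1/2}$, and it is smaller under a margin condition \citep{massart,kitagawa}.

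Network meta-analysis borrows strength from trials of other treatment pairs \citep{lumley,rucker}, and has been extended to ITRs \citep{shen}. It relies on consistency equations: the effect of $A$ versus $C$ is the effect of $A$ versus $B$ plus that of $B$ versus $C$. These equations can fail when trials use different instruments or follow-up times. A second line of work shares decisions or signs instead of effect sizes \citep{cheng,gao,qiu}. In particular, \citet{bian} consider trials of $A$ versus $B$ and of $C$ versus $B$, and penalize patients for whom one rule recommends $B$ and the other does not. Their two depression trials score the outcome with 15 and 17 items, so a penalty that needs no common scale is attractive. However, it also charges the optimal rules whenever $B$ is truly second best, and their improved rate assumes that the external rule agrees with the optimal one.

In their discussion, \citet{bian} propose adding a trial of $A$ versus $C$, with further pairwise penalties. Closing the loop changes what the penalty means. Any ranking of three treatments has exactly one in the middle, whereas in a cycle of recommendations all three are in the middle. Three equal penalties thus add up to one for every ranking and to three for every cycle. Their sum no longer asks the trials to resemble one another. This raises the question of whether so weak a requirement transfers any information.

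We show that it does, and we determine how much. We characterize the unbiased fusion penalties, bound the regret of cycle-penalized learning on an arbitrary network, and prove lower bounds that match within a logarithm. The gain cannot be found by counting parameters. Excluding cycles from $m$ rules can leave their joint VC dimension at $mv$, and the gain disappears when the study populations do not overlap.

The closest statistical results concern label ranking. \citet{cks} study ranking rules whose pairwise comparisons lie in VC classes, with complete rankings observed. \citet{cv} and \citet{fotakis} fit one classifier per pair. These bounds treat the pairs one at a time and give no reduction in the error per pair as pairs are added. Without covariates, rankings of $K$ items are known to have VC dimension linear in $K$ \citep{ailon}, and square roots of degrees appear in \citet{berger} and \citet{pananjady}. \citet{ciliberto} show that constraints on joint outputs can help multitask kernel regression. Our problem also involves classes on a product space with bounded VC dimension along each line, studied by \citet{livni} and \citet{holzman}. The latter's general bound for two factors is quadratic in that dimension, which here can be $K-1$, and is slower than root-$n$. We use a different argument, based on chaining with mutual information \citep{asadi,zhou}.

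Section \ref{sec:m} sets up the network and the estimator. Section \ref{sec:t} states the results, Section \ref{sec:e} applies them to three designs, and Section \ref{sec:d} discusses their limits. Conditions and proofs are in Appendices A and B.

\section{Methods}\label{sec:m}
\subsection{Notation and Objective}
A network is a simple graph without isolated vertices. Its $K$ vertices are treatments, and its edge set $E$ consists of $m$ independent trials. For a trial $j$ comparing $a$ and $b$, put
\[
\delta_j=\min\{\deg(a),\deg(b)\},\qquad \Delta=\max_a\deg(a).
\]
Trial $j$ supplies $n$ i.i.d.\ observations $(X_{ij},T_{ij},R_{ij})$. The tailoring variables $X_{ij}\in\mathcal X$ have law $P_j$, the arm $T_{ij}\in\{-1,1\}$ is assigned by a fair coin, and the outcome satisfies $|R_{ij}|\le1$, with larger values preferred. Let $\mu_j$ be the empirical law of the covariates in trial $j$, and let $\bar P=m^{-1}\sum_jP_j$ and $\mu=m^{-1}\sum_j\mu_j$. We write $Pg=\int g\,dP$.

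Set $Y_{ij}=R_{ij}T_{ij}$ and $\tau_j(x)=\E(Y_{ij}\mid X_{ij}=x)$, which is half the conditional treatment effect. Up to an additive constant, the value of a rule $f:\mathcal X\to\{-1,1\}$ and its inverse probability weighted estimate are
\[
V_j(f)=P_j(\tau_jf),\qquad \widehat V_j(f)=\frac1n\sum_{i=1}^nY_{ij}f(X_{ij}).
\]
Each trial has a class $\D_j$ of rules, and $\D=\prod_j\D_j$. At each $x$, a family $d=(d_j)$ orients the network by pointing every edge away from the recommended arm. We call $d$ \emph{acyclic} if $d(x)\in\{-1,1\}^E$ has no directed cycle for any $x$, and write $\mathcal C$ for the acyclic families in $\D$. Relative to $d^*\in\mathcal C$, the regrets are
\[
\R_j(f)=V_j(d_j^*)-V_j(f),\qquad \R(d)=\frac1m\sum_j\R_j(d_j).
\]

The trials are \emph{ordinally consistent} if their Bayes optimal rules can be chosen to form an acyclic family. This holds if the conditional mean under treatment $a$ in trial $j$ is $\phi_j\{x,u_a(x)\}$, for unknown functions $u_a$ and unknown links $\phi_j$ increasing in their second argument. The trials are \emph{additively consistent} if $\tau_j=u_a-u_b$ whenever trial $j$ codes $a$ as $1$ and $b$ as $-1$. This stronger property is the one used in network meta-analysis.

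\subsection{Integrative Learning on a Network}
A \emph{wedge} $abc$ is an unordered pair of trials $\{a,b\}$ and $\{b,c\}$ with comparator $b$. For an orientation $o$, let $o_{ba}=1$ if $b$ is preferred to $a$, and $o_{ba}=-1$ otherwise. Given weights $w_{abc}\ge0$, the network version of the fusion penalty is
\[
J(o)=\sum_{\text{wedges }abc}w_{abc}\one\{o_{ba}\ne o_{bc}\}.
\]
For a penalty $\Pi$ on orientations and $\kappa>0$, we study
\begin{equation}\label{eq:est}
\widehat d\in\argmax_{d\in\D}\Bigl\{\sum_j\widehat V_j(d_j)-\kappa\,\mu\Pi(d)\Bigr\},
\end{equation}
where $\Pi(d)$ denotes the function $x\mapsto\Pi\{d(x)\}$. With two trials and $\Pi=J$, this is the joint IntLF criterion of \citet{bian} with equal fusion parameters, and with the classes $\D_j$ in place of norm penalties.

Let $r(o)$ be the least number of edges that must be reversed to make $o$ acyclic. We call $\Pi$ a \emph{cycle penalty} if it vanishes on acyclic orientations and $\Pi\ge r$. The choice $\Pi=r$ is available on every network.

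\section{Theoretical Results}\label{sec:t}
We call $J$ \emph{Fisher consistent} if, for every ordinally consistent law, every maximizer of $\sum_jV_j(d_j)-\kappa\bar PJ(d)$ over all families is Bayes optimal in each trial.

\begin{theorem}\label{thm:fisher}
For any $\kappa>0$, the penalty $J$ is Fisher consistent if and only if wedges outside triangles have weight zero and the three wedges of each triangle $t$ have a common weight $w_t$. In that case
\begin{equation}\label{eq:tri}
J(o)=\sum_tw_t+2\sum_tw_t\one\{t\text{ is cyclic in }o\}.
\end{equation}
Moreover, $J-\sum_tw_t$ is a cycle penalty on a complete network if all $w_t=1$, and on a chordal network if all $w_t=m$.
\end{theorem}

Identity \eqref{eq:tri} is a form of the count of circular triads in \citet{kendall}. Theorem \ref{thm:fisher} shows that counting cycles is the only thing a fixed fusion penalty can do without bias.

The remaining results use Conditions (C1)--(C4) of Appendix A. In brief, (C1) bounds the VC dimensions by $v$ and requires $n\ge v\Delta$, (C2) requires $P_j\le\Lambda\bar P$, (C3) makes $d^*$ Bayes optimal, and (C4) is a margin condition with exponent $\alpha\ge0$ and constant $C_0$. The letters $c$ and $C$ denote positive universal constants. Define
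\[
\B_{1j}=\Bigl(\frac{\Lambda v}{n\delta_j}\Bigr)^{1/2},\qquad
\B_2=\Bigl(\frac vn\Bigr)^{\gamma},\qquad
\gamma=\frac{1+\alpha}{2+\alpha},\qquad \ell=\log(en/v).
\]

\begin{theorem}\label{thm:upper}
Assume (C1) and (C2). Let $\Pi$ be a cycle penalty and let $\kappa\ge C_*(\Lambda v\Delta/n)^{1/2}$, where $C_*$ is a universal constant.

(a) For every $d^*\in\mathcal C$,
\[
\E\R(\widehat d)\le\frac Cm\sum_j\B_{1j}\log(8\delta_j).
\]

(b) If (C3) and (C4) also hold, then
\[
\E\R(\widehat d)\le\frac Cm\sum_j\min\{\B_{1j}\log(8\delta_j),\ C_0\B_2\ell^\gamma\}.
\]
Both bounds also hold for the maximizer of $\sum_j\widehat V_j(d_j)$ over $\mathcal C$.
\end{theorem}

In part (a), the effective sample size attached to trial $j$ is $n\delta_j/\Lambda$, up to a logarithm of the degree. No relation among effect sizes is assumed. The estimator does not use $\alpha$, and there is no upper limit on $\kappa$, so no bias has to be traded against variance. We next show that both terms of the minimum are needed.

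\begin{theorem}\label{thm:lower}
Fix a network, $v\ge1$, $n\ge v\Delta$, $\Lambda\ge1$ and $\alpha\ge0$.

(a) There are classes satisfying (C1) such that every estimator $\widetilde d$, with values in $\D$ or not, has
\[
\E\R(\widetilde d)\ge\frac{2^{-7-\alpha}}m\sum_j\min(\B_{1j},\B_2)
\]
under some law satisfying (C2)--(C4). On a complete network, the classes can be taken to consist of linear rules in $2v$ common features.

(b) There are classes satisfying (C1) such that every estimator whose $j$th rule uses only trial $j$ has $\E\R(\widetilde d)\ge2^{-7-\alpha}\B_2$ under some law satisfying (C2)--(C4).
\end{theorem}

\begin{corollary}\label{cor}
Let $\mathfrak R$ be the minimax value of $\E\R$ under (C2)--(C4), maximized over covariate spaces and classes satisfying (C1). Then
\[
2^{-7-\alpha}\,\overline{\B}\le\mathfrak R\le CC_0\ell\,\overline{\B},\qquad
\overline{\B}=\frac1m\sum_j\min(\B_{1j},\B_2).
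\]
If $\alpha=0$ and $\Lambda=1$, the factor $C_0\ell$ can be replaced by $\log(8\Delta)$.
\end{corollary}

The two terms cross at $\delta_j=\Lambda(n/v)^{\alpha/(2+\alpha)}$. Below this degree, separate learning already has the minimax order up to logarithms. Above it, borrowing helps and the margin condition brings no further improvement. The logarithm in Theorem \ref{thm:upper}(a) cannot be removed.

\begin{theorem}\label{thm:log}
Let the network be bipartite, $v\ge6$ and $n\ge v\Delta$. There are classes satisfying (C1) such that every $\mathcal C$-valued estimator $\widetilde d$ has
\[
\E\R(\widetilde d)\ge\frac cm\sum_j\Bigl(\frac v{n\delta_j}\Bigr)^{1/2}\log(8\delta_j)
\]
under some law with all $P_j$ equal. Here $d^*$ maximizes $\sum_jV_j(d_j)$ over $\mathcal C$, and (C3) is not imposed.
\end{theorem}

Thus Theorem \ref{thm:upper}(a) gives the exact minimax order for selecting the best acyclic family on every bipartite network with a common population. Finally, we compare ordinal with additive consistency. Let $\rho_j$ be the effective resistance between the arms of trial $j$ when every edge is a unit resistor, as in \citet{rucker}.

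\begin{theorem}\label{thm:add}
Consider additively consistent laws with all $P_j$ equal, and let $n\ge v\Delta$.

(a) Under (C1), (C3) and (C4), there is an estimator with
$\E\R_j(\widetilde d_j)\le CC_0\{v\rho_j\log(emn/v)/n\}^\gamma$ for all $j$.

(b) If $\mathcal X=\{1,\dots,v\}$ and each $\D_j$ contains all rules, every estimator has
$\E\R(\widetilde d)\ge(32m)^{-1}\sum_j\{v/(n\delta_j)\}^{1/2}$ under some such law, with $d^*$ Bayes optimal.
\end{theorem}

By part (b) and Theorem \ref{thm:upper}(a), when $\alpha=0$ the consistency equations improve the worst-case average regret by at most a factor $C\log(8\Delta)$, on any network. By part (a), they can improve it polynomially when $\alpha>0$.

\section{Illustrative Networks}\label{sec:e}
Take $\Lambda=1$. If every trial compares a new treatment with one common control, then all $\delta_j=1$. Ordinal consistency is vacuous, and no nonzero fusion penalty is Fisher consistent. The two-trial design of \citet{bian} is of this kind, so improvements in rate there require further structure, such as the similarity of rules that they assume.

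Suppose instead that each of at least $q$ new treatments is tested against each of $q$ standard ones. Then all $\delta_j=q$. There are no triangles, so pairwise fusion is again biased. A cycle penalty nevertheless attains $\{v/(nq)\}^{1/2}\log(8q)$, which is exact in the setting of Theorem \ref{thm:log}.

On a complete network, $\delta_j=K-1$ and $\rho_j=2/K$. Here Theorem \ref{thm:upper} applies to the equally weighted fusion penalty itself. Table \ref{tab} collects the rates.

\begin{table}[h]
\centering
\caption{Worst-case average regret on a complete network, omitting logarithms.}\label{tab}
\begin{tabular}{lcc}
\toprule
&$\alpha=0$&$\alpha>0$\\
\midrule
Separate learning&$(v/n)^{1/2}$&$(v/n)^\gamma$\\
Joint, ordinal consistency&$\{v/(nK)\}^{1/2}$&$\min[\{v/(nK)\}^{1/2},(v/n)^\gamma]$\\
Joint, additive consistency&$\{v/(nK)\}^{1/2}$&at most $\{v/(nK)\}^\gamma$\\
\bottomrule
\end{tabular}
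\end{table}

\section{Discussion}\label{sec:d}
Trials that agree only on how treatments are ranked for each patient can still inform one another. The amount is governed by the degrees of the network and the overlap of the populations. The guarantee is necessarily an average over trials: if two treatments are adjacent in every patient's ranking, the other trials may carry no information on their comparison. The method also tolerates some cycles. If $d^*\in\D$ is not acyclic, the proof of Theorem \ref{thm:upper}(a) gives the same bound for \eqref{eq:est} with the added term $\kappa\bar P\Pi(d^*)/m$.

Several matters remain open. Under (C3), a logarithmic gap separates our bounds. We have assumed equal trial sizes with $n\ge v\Delta$. Criterion \eqref{eq:est} uses the $0$--$1$ loss, and we do not provide an efficient algorithm or a convex surrogate. The constants are not optimized and we report no numerical study, so the size of the gain in small networks is not established.

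\section*{Appendix A: Conditions}
\begin{itemize}
\item[(C1)] Each $\D_j$ has VC dimension at most the integer $v\ge1$, and $n\ge v\Delta$.
\item[(C2)] $P_j(A)\le\Lambda\bar P(A)$ for all $j$ and all measurable $A$, where $\Lambda\ge1$.
\item[(C3)] The family $d^*\in\mathcal C$ satisfies $d_j^*\tau_j\ge0$ almost surely under $P_j$, for all $j$.
\item[(C4)] $P_j(|\tau_j|\le t)\le C_0t^\alpha$ for all $j$ and $t>0$, where $C_0\ge1$.
\end{itemize}
Condition (C4) is empty when $\alpha=0$. Under (C3), $\R_j(f)=2P_j(|\tau_j|\one\{f\ne d_j^*\})$. Suprema and maximizers are assumed measurable.

\section*{Appendix B: Proofs}
\subsection*{B.1 Proof of Theorem \ref{thm:fisher}}
A transitive triangle has one charged wedge and a cyclic triangle has three. This gives \eqref{eq:tri} under the stated condition. An acyclic Bayes family then maximizes every $V_j$ and minimizes $J$ pointwise, which proves Fisher consistency.

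Conversely, suppose $J(o)>J(o')$ for two acyclic orientations. Take a single covariate value and distinct scores $u_a$ that induce $o$. Put $\tau_j=u_a-u_b$, with the scores scaled so that $2\sum_j|\tau_j|<\min[1,\kappa\{J(o)-J(o')\}]$. Then $o$ is the only Bayes family, but the criterion prefers $o'$. Hence a Fisher consistent $J$ is constant on acyclic orientations.

Set $w_{abc}=0$ when $abc$ is not a wedge. Rank three treatments $a,b,c$ above the others, whose order is fixed, and add the values of $J$ at the orders $(a,b,c)$ and $(c,b,a)$. A wedge with no edge inside the triple is unaffected by the order of the triple. A wedge with exactly one edge inside is charged in exactly one of the two orders. The wedges with both edges inside contribute $2w_{abc}$. Since the total cannot depend on which treatment is in the middle, $w_{abc}=w_{bca}=w_{cab}$. This is the stated condition.

A tournament with out-degrees $s_a$ has $\binom K3-\sum_a\binom{s_a}2$ cyclic triangles. If it has a cycle, some arc $a\to b$ has $s_a\le s_b$, and reversing that arc lowers the count by $s_b-s_a+1\ge1$. So $r$ is at most the number of cyclic triangles. In a chordal graph, a shortest directed cycle has no chord and is therefore a triangle. As $r\le m$, the last claim follows. \qed

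\subsection*{B.2 Auxiliary Results}
Besides symmetrization, the contraction principle and Dudley's entropy integral, we use the following facts. Information is measured in nats, and $\xi$ denotes a vector of independent uniform signs.
\begin{itemize}
\item[(F1)] A class of VC dimension at most $v$ has at most $(eN/v)^v$ traces on $N\ge v$ points. Under any probability measure and for $0<\epsilon\le1$, it has a subset of log-cardinality at most $Cv\log(e/\epsilon)$ that is within disagreement probability $\epsilon$ of every member \citep{haussler}.
\item[(F2)] The subgraph of the hypercube induced by a set of VC dimension at most $D$ can be oriented with all out-degrees at most $D$ \citep{hlw,haussler}.
\item[(F3)] Let $\theta$ be a bounded random vector and $\Gamma$ an independent standard Gaussian vector. The minimum mean squared error $M(t)$ for estimating $\theta$ from $\sqrt t\theta+\Gamma$ is nonincreasing, and $\int_0^tM(s)\,ds=2I(\theta;\sqrt t\theta+\Gamma)$ \citep{guo}.
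\item[(F4)] If a bounded vector $u$ is a function of $U$, then $\E\langle\xi,u\rangle\le\{2I(\xi;U)\E|u|^2\}^{1/2}$. Indeed, the Donsker--Varadhan inequality gives $\E(s\langle\xi,u\rangle-s^2|u|^2/2)\le I(\xi;U)$ for all $s>0$.
\end{itemize}
The first lemma is a standard offset inequality.

\begin{lemma}\label{lem:offset}
Let $(X_i,Y_i)$, $i\le N$, be independent with $|Y_i|\le1$, and let $c_i\in[-1,1]$ be constants. Let $\mathcal G$ be a class of $[0,1]$-valued functions that has, on any $N$ points, an $\epsilon$-net in empirical $L_1$ distance of size at most $e^h$. For $0<t\le1$,
\[
\E\sup_{g\in\mathcal G}\sum_i\bigl[c_i\{Y_ig(X_i)-\E Y_ig(X_i)\}-tc_i^2\E g(X_i)\bigr]\le5h/t+4N\epsilon.
\]
\end{lemma}
\begin{proof}
Put $u_i=c_i^2g(X_i)$ and $z_i=c_iY_ig(X_i)+tu_i/2$. The summand is $(z_i-\E z_i)-t(u_i+\E u_i)/2$. Symmetrizing with an independent copy bounds the left side by $2\E\sup_g\sum_i(\xi_iz_i-tu_i/2)$. Passing to the net changes this supremum by at most $2N\epsilon$. Since $z_i^2\le9u_i/4$, we have $\E_\xi\exp\{s\sum_i(\xi_iz_i-tu_i/2)\}\le1$ at $s=4t/9$. The expected maximum over the net is therefore at most $9h/(4t)$.
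\end{proof}

For $F\subseteq E$, let $r_F$ be the Hamming distance, on the coordinates in $F$, to the set of acyclic orientations of $F$. The next lemma is a one-inclusion argument for noisy labels, in the spirit of \citet{long}.

\begin{lemma}\label{lem:predict}
Suppose $F$ touches at most $W$ vertices. Let $S$ contain each edge of $F$ independently with probability $q>0$. There is a predictor $\widehat y\in\{-1,1\}^F$, depending only on $(S,y_S)$, such that for every $y\in\{-1,1\}^F$,
\[
\E\,\#\{j:\widehat y_j\ne y_j\}\le30\{W/q+r_F(y)\}.
\]
\end{lemma}
\begin{proof}
A set of edges shattered by acyclic orientations is a forest, so these orientations have VC dimension below $W$. Fix $A\subseteq F$ and an integer $i\ge0$, and put $u=W+i$. If $\{r_A\le i\}$ shatters $D\ge u$ coordinates, then counting acyclic traces and sets of at most $i$ changes gives $2^D\le(eD/u)^{2u}$. Hence its VC dimension is at most $10u$.

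Consider the edges of the cube $\{-1,1\}^A$ for which the larger value of $r_A$ at the two ends is $i$. Orient them as (F2) prescribes for $\{r_A\le i\}$, and do this for every $i$. A vertex $z$ meets such edges only for $i=r_A(z)$ and $i=r_A(z)+1$, so its out-degree is at most $30\{W+r_A(z)\}$.

For $j\in S$ put $\widehat y_j=y_j$. For $j\notin S$, the two completions of $y_S$ form an edge of the cube on $A=S\cup\{j\}$, and we predict its head. An error occurs exactly when this edge leaves $y_A$. Since $\Pr(S=A\setminus\{j\})=\Pr(S=A)(1-q)/q$, the expected number of errors is at most $30q^{-1}\E\{W+r_S(y_S)\}$. Restricting a nearest acyclic orientation of $F$ to $S$ shows that $\E r_S(y_S)\le q\,r_F(y)$.
\end{proof}

\subsection*{B.3 The Complexity of Nearly Acyclic Families}
In this subsection, $F$ is a nonempty set of trials touching at most $W$ vertices, and $L\ge1$ is an integer with $|F|\le2^LW$. Put $\sigma=(\Lambda v2^L/n)^{1/2}$ and
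\[
Z(d)=\frac1n\sum_{j\in F}\sum_i\xi_{ij}Y_{ij}d_j(X_{ij}),\qquad
B=\sum_{j\in F}\sup_{f,f'\in\D_j}\Bigl\{\frac{\mu_j(f\ne f')}{4\Lambda}-\mu(f\ne f')\Bigr\}\ge0.
\]
The next lemma is the main step. We describe a family by revealing a growing random set of its rules through decreasing Gaussian noise. Lemma \ref{lem:predict} supplies the unrevealed rules, and (F3) controls the cost over all resolutions at once.

\begin{lemma}\label{lem:chain}
Assume (C1). For a universal constant $C_1$ and any fixed data,
\[
\E_\xi\sup_{d\in\D}\{Z(d)-C_1\sigma\,\mu r_F(d)\}\le C_1\sigma(WL+B).
\]
\end{lemma}
\begin{proof}
Identify rules that agree on the pooled sample. It suffices to show that any family $\theta=(\theta_j)_{j\in F}$, chosen from the classes as a function of $\xi$, satisfies
\begin{equation}\label{eq:goal}
\E Z(\theta)\le C\sigma(WL+B+\eta),\qquad \eta=\E\,\mu r_F(\theta).
\end{equation}

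\emph{Step 1: discretization.} Apply (F1) to $(\mu+\mu_j)/2$. This gives $\mathcal N_j\subseteq\D_j$ with $\log|\mathcal N_j|\le CvL$, such that every rule has an approximant in $\mathcal N_j$ with disagreement at most $2^{-L}$ under both $\mu$ and $\mu_j$. By Dudley's integral and (F1), replacing each $\theta_j$ by its approximant changes $\E Z(\theta)$ by at most
\[
C|F|(vL2^{-L}/n)^{1/2}\le C\sigma WL.
\]
It increases $\eta$ by at most $|F|2^{-L}\le W$. We may thus assume $\theta_j\in\mathcal N_j$.

\emph{Step 2: auxiliary observations.} View $\theta_j$ as a vector in the finite-dimensional space $L_2(\mu)$, with norm $\|\cdot\|$. For $1\le k\le L$ put $t_k=v2^k$ and $q_k=2^{k-L}$. Let $\zeta_{jk}=\sqrt{t_k}\,\theta_j+\Gamma_{jk}$, with $\Gamma_{jk}$ standard Gaussian in this space. Let $S_k$ contain each $j\in F$ independently with probability $q_k$. All the $\Gamma_{jk}$ and $S_k$ are independent of one another and of $\xi$. Let $U_0$ be trivial, and set
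\[
U_k=\bigl(U_{k-1},S_k,(\zeta_{jk})_{j\in S_k}\bigr)\quad(1\le k\le L),\qquad U_{L+1}=(U_L,\theta).
\]
Define
\[
D_k=\sum_j\E\|\theta_j-\E(\theta_j\mid U_k)\|^2,\qquad
M_k=\sum_j\E\|\theta_j-\E(\theta_j\mid\zeta_{jk})\|^2.
\]
Then $D_k$ is nonincreasing and $D_0\le2^LW$. The intervals $(t_k/2,t_k]$ are disjoint, so (F3) gives $\sum_kt_kM_k/2\le2\sum_j\log|\mathcal N_j|$. Therefore
\begin{equation}\label{eq:M}
\sum_{k=1}^L2^{k-L}M_k\le CWL.
\end{equation}

\emph{Step 3: distortion.} Fix $1\le k\le L$. For every $j\in F$, let $y_j(x)\in\{-1,1\}$ be the sign of $\E\{\theta_j(x)\mid\zeta_{jk}\}$, with ties set to $1$. A wrong sign entails squared error at least one. Hence $\sum_j\E\mu(y_j\ne\theta_j)\le M_k$, and so $\E\mu r_F(y)\le\eta+M_k$. The set $S_k$ is independent of $y$. Applying Lemma \ref{lem:predict} at each $x$ gives a $U_k$-measurable $\widehat y$, and
\[
D_k\le4\sum_j\E\mu(\widehat y_j\ne\theta_j)\le C(M_k+2^{L-k}W+\eta).
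\]
Put $A_k=2^{k-L}(D_k+B+WL)$ for $0\le k\le L$. By \eqref{eq:M},
\begin{equation}\label{eq:A}
\sum_{k=0}^LA_k\le C(WL+B+\eta).
\end{equation}

\emph{Step 4: information.} Let $I_k=I(\theta;U_k)=I(\xi;U_k)$. For $k<L$, condition on $U_k$ and $S_{k+1}$. The information in the new observations is at most the mean Kullback--Leibler divergence of their law given $\theta$ from any law not depending on $\theta$. Take the Gaussian law with identity covariance and means $\sqrt{t_{k+1}}\,\E(\theta_j\mid U_k)$. This gives
\[
I_{k+1}-I_k\le\tfrac12q_{k+1}t_{k+1}D_k\le2v2^kA_k.
\]
Also $I_{L+1}-I_L\le\sum_j\log|\mathcal N_j|\le Cv2^LA_L$. Thus $I_{k+1}\le Cv\sum_{i\le k}2^iA_i$ for $0\le k\le L$.

\emph{Step 5: chaining.} Let $\theta_j^k$ be a point of $\mathcal N_j$ nearest to $\E(\theta_j\mid U_k)$. Then $\theta^0$ is nonrandom, $\theta^{L+1}=\theta$, and $\|\theta_j^k-\theta_j\|\le2\|\theta_j-\E(\theta_j\mid U_k)\|$. It follows that $\sum_j\E\|\theta_j^{k+1}-\theta_j^k\|^2\le16D_k$.

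Write $Z(\theta^{k+1})-Z(\theta^k)=\langle\xi,u\rangle$, where $u$ is a function of $U_{k+1}$. By the definition of $B$,
\[
\E|u|^2\le\frac4n\sum_j\E\mu_j(\theta_j^{k+1}\ne\theta_j^k)\le\frac{64\Lambda}n(D_k+B)\le\frac{64\Lambda}n2^{L-k}A_k.
\]
Since $\E Z(\theta^0)=0$, fact (F4), Step 4 and the Cauchy--Schwarz inequality give
\[
\E Z(\theta)\le C\sigma\sum_{k=0}^L\Bigl(A_k\sum_{i\le k}2^{i-k}A_i\Bigr)^{1/2}\le\sqrt2\,C\sigma\sum_{k=0}^LA_k.
\]
Now \eqref{eq:A} proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:dev}
Assume (C1), (C2) and $2^{L-1}\le n/v$. Then
\[
\E\sup_{d\in\D}\Bigl\{\sum_{j\in F}(\widehat V_j-V_j)(d_j)-8C_1\sigma\,\mu r_F(d)\Bigr\}\le C\sigma WL.
\]
\end{lemma}
\begin{proof}
By (F1), the functions $\one\{f\ne f'\}$ with $f,f'\in\D_j$ have $(v/n)$-nets of log-size $Cv\ell$. As $r_F$ is $1$-Lipschitz in Hamming distance, the functions $r_F(d)/|F|$ have $(v/n)$-nets of log-size $C|F|v\ell\le Cmv\ell$. Apply Lemma \ref{lem:offset} to the pooled sample with $c_i=1$, first with $(Y_i,t)=(1,1)$ and then with $(-1,1/2)$. For either class,
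\begin{equation}\label{eq:ratio}
\E\sup_g(\mu g-2\bar Pg)\le Cv\ell/n,\qquad \E\sup_g(\bar Pg-2\mu g)\le Cv\ell/n.
\end{equation}
For the first class, the same lemma within trial $j$ gives $\E\sup_g(\mu_jg-2P_jg)\le Cv\ell/n$. By (C2),
\[
\mu_jg-4\Lambda\mu g\le(\mu_jg-2P_jg)+2\Lambda(\bar Pg-2\mu g).
\]
Hence $\E B\le C|F|v\ell/n$. Since $\log(ex)/x$ decreases on $[1,\infty)$ and $n/v\ge2^{L-1}$, we have $|F|v\ell/n\le2WL$.

Let $\lambda=C_1\sigma$. By \eqref{eq:ratio}, replacing the penalty $8\lambda\mu r_F(d)$ by the nonrandom penalty $4\lambda\bar Pr_F(d)$ costs at most $C\lambda WL$. Symmetrization then bounds the expected supremum by $2\E\sup_d\{Z(d)-2\lambda\bar Pr_F(d)\}$. By \eqref{eq:ratio} again, this is at most $2\E\sup_d\{Z(d)-\lambda\mu r_F(d)\}+C\lambda WL$. Lemma \ref{lem:chain} completes the proof.
\end{proof}

\subsection*{B.4 Proof of Theorem \ref{thm:upper}}
Let $F_L=\{j:2^{L-1}\le\delta_j<2^L\}$, and let $W_L$ count the vertices of degree at least $2^{L-1}$. Both ends of an edge in $F_L$ are among these vertices, and one end has degree below $2^L$. Thus $|F_L|\le2^LW_L$. If $F_L$ is nonempty, then $2^{L-1}\le\Delta\le n/v$. So Lemma \ref{lem:dev} applies, and $C_*=12C_1$ ensures $\kappa\ge8C_1\sigma$. Restricting a nearest acyclic orientation to each $F_L$ gives $\sum_Lr_{F_L}\le r\le\Pi$.

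Put $G_j(f)=(\widehat V_j-V_j)(f)-(\widehat V_j-V_j)(d_j^*)$. Comparing the criterion at $\widehat d$ and $d^*$ gives
\begin{equation}\label{eq:basic}
m\R(\widehat d)\le\sum_L\Bigl\{\sum_{j\in F_L}G_j(\widehat d_j)-\kappa\mu r_{F_L}(\widehat d)\Bigr\}.
\end{equation}
This also holds for the maximizer over $\mathcal C$. The terms involving $d^*$ have mean zero. By Lemma \ref{lem:dev}, the $L$th summand therefore has mean at most $CW_L2^L\psi_0(2^{L-1})$, where $\psi_0(s)=\{\Lambda v/(ns)\}^{1/2}\log(8s)$.

If $\psi\ge0$ is nonincreasing and $\sqrt s\,\psi(s)$ is nondecreasing on $[1,\infty)$, summing a geometric series at each vertex gives
\begin{equation}\label{eq:sum}
\sum_LW_L2^L\psi(2^{L-1})\le C\sum_a\deg(a)\psi\{\deg(a)\}\le2C\sum_j\psi(\delta_j).
\end{equation}
The function $\psi_0$ has both properties, which proves (a).

For (b), let $g=\one\{f\ne d_j^*\}$, so that $f-d_j^*=-2d_j^*g$. Conditions (C3) and (C4) give $\R_j(f)/2\ge tP_jg-C_0t^{1+\alpha}$. Apply Lemma \ref{lem:offset} with responses $-Y_{ij}d_j^*(X_{ij})$, parameter $t/2$, $c_i=1$, $\epsilon=0$ and $h=v\ell$. At $t=(v\ell/n)^{1/(2+\alpha)}\le1$ it yields
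\begin{equation}\label{eq:margin}
\E\sup_{f\in\D_j}\{G_j(f)-\R_j(f)/2\}\le\frac{20v\ell}{nt}+C_0t^{1+\alpha}\le21C_0\B_2\ell^\gamma.
\end{equation}
Subtract $m\R(\widehat d)/2$ from both sides of \eqref{eq:basic}. In each summand we may drop either the regrets, which are nonnegative, or the penalty. Its mean is thus at most $CW_L2^L\psi(2^{L-1})$ with $\psi=\min(\psi_0,C_0\B_2\ell^\gamma)$. This $\psi$ also has both monotonicity properties, and \eqref{eq:sum} proves (b). \qed

\subsection*{B.5 Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor}}
In all lower bounds we take $R=TY$, where $T$ is independent of $(X,Y)$ and $Y\in\{-1,1\}$ has conditional mean $\tau_j(X)$. Moving the mean of such a variable by $2h$ within $[-1/2,1/2]$ costs at most $6h^2$ in Kullback--Leibler divergence, by the $\chi^2$ bound.

We use Assouad's argument in the following form. Suppose a uniform sign, independent of the other parameters, sets $\tau_j=\pm h$ on a cell of $P_j$-mass $p$. Suppose that flipping it changes the law of the available data by divergence at most $1/2$. By Pinsker's inequality, any guess of the sign errs with probability at least $1/4$. The Bayes regret of trial $j$ on that cell is then at least $hp/2$.

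\emph{A random set of free trials.} Independently, make each vertex a centre with probability $1/2$, and otherwise let it point to a uniformly chosen neighbour. Denote the outcome by $\omega$. Call $\{a,b\}$ \emph{free} if $a$ points to the centre $b$ and no neighbour $a'$ of $a$ with $\deg(a')\ge\deg(a)$ points to $b$. Let $A_j$ be the event that trial $j$ is free. Take $a$ to be an end of $j$ with degree $\delta_j$. Each competing neighbour points to $b$ with probability at most $1/(2\delta_j)$, so
\[
\Pr(A_j)\ge\frac1{2\delta_j}\cdot\frac12\cdot\frac12=\frac1{8\delta_j}.
\]
The free edges form disjoint stars, and two leaves of one star are never adjacent. Counting the remaining vertices as trivial stars, every other edge joins two different stars. For each $\omega$, fix an order of the stars and orient these other edges accordingly. Every orientation of the free edges then gives an acyclic orientation of the network.

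\emph{Covariates.} Under $P$, let $X=(\omega,u,s)$ have independent coordinates, with $u$ uniform on $[0,1)$ and $s$ uniform on $\{1,\dots,v\}$. If $\Lambda<4$, put $P_j=P$. Otherwise put
\[
P_j=(1-\lambda_j)P+\lambda_jP(\cdot\mid A_j),\qquad \lambda_j=\min\{1/2,\Lambda/(32\delta_j)\}.
\]
In the second case $\bar P\ge P/2$ and $P_j\le(1+\Lambda/4)P\le\Lambda\bar P$. In both cases (C2) holds and $P_j(A_j)\ge\min(1,\Lambda/\delta_j)/32$. Define
\[
\pi_j=\min\{\Lambda/\delta_j,(v/n)^{\alpha/(2+\alpha)}\},\qquad
p_j=2^{-5-\alpha}\pi_j,\qquad h_j=\tfrac12\{v/(n\pi_j)\}^{1/2}.
\]
As $v/n\le\pi_j\le1$, we have $h_j\le1/2$, and we can choose $A_j'=A_j\cap\{u<u_j\}$ with $P_j(A_j')=p_j$.

\emph{Effects.} Off $A_j$, let $\tau_j=\pm1$ follow the fixed orientation. On $A_j\setminus A_j'$ put $\tau_j=1$, and on $A_j'$ put $\tau_j=h_j\xi_{js}$ with independent uniform signs. Let $\D_j$ consist of the $2^v$ possible sign functions of $\tau_j$. Then (C1) and (C3) hold; in fact $\mathcal C=\D$. Condition (C4) holds because $h_j^\alpha\ge2^{-\alpha}(v/n)^{\alpha/(2+\alpha)}\ge p_j$. Flipping $\xi_{js}$ costs divergence at most $6h_j^2np_j/v\le1/2$. The Bayes regret in trial $j$ is therefore at least
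\[
h_jp_j/2=2^{-7-\alpha}(v\pi_j/n)^{1/2}=2^{-7-\alpha}\min(\B_{1j},\B_2).
\]

\emph{Linear rules.} Odd--even transposition sorting reverses a list of $K$ items in $K$ rounds of disjoint adjacent swaps, and swaps each pair once \citep[Section 5.3.4]{knuth}. On a complete network, let $\omega$ instead be a uniform round. Declare free the pairs swapped in that round, and orient the others by the current list. Again all completions are acyclic, and $\Pr(A_j)=1/K\ge1/(8\delta_j)$. Code the orientation after the swap as $1$. For each $s$, every rule constructed above is then a threshold in $\omega+u$. It is thus linear in the $2v$ features $\one\{s=s'\}$ and $(\omega+u)\one\{s=s'\}$, $s'\le v$. This proves (a).

For (b), define $p$ and $h$ as above from $\pi=(v/n)^{\alpha/(2+\alpha)}$. In every trial give mass $p/v$ to each of $1,\dots,v$ and the remaining mass to $0$. At $0$, use a fixed ranking with $|\tau_j|=1$. At the other points, use independent uniform rankings with $|\tau_j|=h$. Let $\D_j$ contain the rules that are correct at $0$. All four conditions hold. Within any one trial the $v$ signs are independent and uniform, so a rule based on that trial alone has Bayes regret at least $hp/2=2^{-7-\alpha}\B_2$.

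Corollary \ref{cor} follows from (a), Theorem \ref{thm:upper} and $\log(8\delta_j)\le3\ell$. When $\alpha=0$ and $\Lambda=1$, we have $\B_{1j}\le\B_2$ and use Theorem \ref{thm:upper}(a). \qed

\subsection*{B.6 Proof of Theorem \ref{thm:log}}
Put $\Psi=\sum_j\{v/(n\delta_j)\}^{1/2}\log(8\delta_j)$. One side $\mathcal M$ of the bipartition satisfies
\begin{equation}\label{eq:side}
\sum_{a\in\mathcal M}\{v\deg(a)/n\}^{1/2}\log\{8\deg(a)\}\ge\Psi/2.
\end{equation}
Fix a ranking of the other side. Let $v'=\lfloor v/6\rfloor$ and $L_a=\lfloor\log_2\{\deg(a)+1\}\rfloor$. The covariate is a uniform pair $(s,z)$, with $s\in\{1,\dots,v'\}$ and $z$ a binary string of length $\max_aL_a$. Rules involving $a\in\mathcal M$ use only $s$ and the first $L_a$ digits of $z$.

\emph{Classes.} Identify $\{0,1\}^L$ with $\{0,\dots,2^L-1\}$ by binary expansion, and let $|z\wedge z'|$ be the length of the longest common prefix. Let $\mathcal T_L$ be the set of bijections of $\{0,1\}^L$ that preserve these lengths, the nested scramblings of \citet{owen}. In the trial of $a$ against its $y$th lowest neighbour, allow the rules
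\[
\text{``recommend $a$ if and only if }g_s(z)\ge y\text{''},\qquad g_1,\dots,g_{v'}\in\mathcal T_{L_a}.
\]
If each $a$ uses the same $(g_s)$ in all its trials, the family is acyclic, because it inserts each $a$ into the fixed ranking.

We check (C1). For $y\ge2^{L_a}$ the rule is constant. Otherwise fix $s$ and put $z^*=g_s^{-1}(y)$. Since $|g_s(z)\wedge y|=|z\wedge z^*|$, the recommendation is a function of $|z\wedge z^*|$, and this function depends only on $y$. Among $k$ given strings, let $z^0$ have the longest common prefix with $z^*$, of length $i$. Then $|z\wedge z^*|=\min(|z\wedge z^0|,i)$ for all $k$ strings. Their labels are determined by $z^0$, by the set of strings with $|z\wedge z^0|\ge i$, and by the label of $z^0$. There are thus at most $2k^2$ labelings, which is below $2^k$ at $k=7$. The VC dimension is at most $6v'\le v$.

\emph{Prior.} A trial $j$ involving $a\in\mathcal M$ has $N_a=v'2^{L_a}\le n$ equiprobable cells. On each put $\tau_j=\pm h_a$, with independent uniform signs across cells and trials. Here $h_a=\epsilon(N_a/n)^{1/2}$, and $\epsilon\le1/2$ will be a small constant. Let $V^*=\E\max_{d\in\mathcal C}\sum_jV_j(d_j)$.

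\emph{The best family.} For a $2^L\times2^L$ array of signs, define
\[
H_L=\max_{g\in\mathcal T_L}\sum_{z,y}\xi_{zy}\bigl[2\cdot\one\{g(z)\ge y\}-1\bigr].
\]
Split the array into four blocks by the first digits of $z$ and $y$. Let $S^{ik}$ be the sum of block $ik$, and $H^{ik}$ its copy of $H_{L-1}$. A scrambling keeps or flips the first digit and then scrambles the two halves separately. Hence
\[
H_L=\max(S^{10}-S^{01}+H^{00}+H^{11},\ S^{00}-S^{11}+H^{01}+H^{10}).
\]
Both arguments have mean $2\E H_{L-1}$. The second minus the first is
\[
\{(S^{00}-H^{00})-(S^{10}-H^{10})\}+\{(S^{01}+H^{01})-(S^{11}+H^{11})\}.
\]
The two terms in braces are independent and centred. They are distributed as $(S-S')\mp(H-H')$ for independent copies $(S,H)$ and $(S',H')$. The mean absolute value of their sum is at least that of either term. By the triangle inequality it is therefore at least $\E|S-S'|$, which is at least $c2^L$ by Khintchine's inequality. So $\E H_L\ge2\E H_{L-1}+c2^{L-1}$. As $\E H_0=0$, we get $\E H_L\ge cL2^{L-1}$.

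The column $y=0$ and the trials with constant rules contribute mean zero whatever the scrambling. By \eqref{eq:side},
\[
V^*\ge\sum_{a\in\mathcal M}\frac{h_a}{N_a}\,v'\,\E H_{L_a}\ge c\epsilon\Psi.
\]

\emph{Any estimator.} Let $\Sigma$ be the sum of the $Y_{ij}$ in a cell of trial $j$. The posterior mean of $\tau_j$ there is $h_a\tanh\{\Sigma\operatorname{artanh}(h_a)\}$. After multiplication by the cell mass $1/N_a$, it has the sign of $\Sigma$ and absolute value at most $2\epsilon^2|\Sigma|/n$. Given the covariates and all the $|\Sigma|$, the signs of the nonzero sums are independent and uniform. Rules in $\D_j$ are constant on cells, so the contraction principle gives
\[
\E\sum_jV_j(\widetilde d_j)\le2\epsilon^2\,\E\max_{d\in\mathcal C}\sum_j\widehat V_j(d_j)\le2\epsilon^2(V^*+C\Psi).
\]
The last step uses Lemma \ref{lem:dev} and \eqref{eq:sum} conditionally on the effects. The total Bayes regret is at least $(c\epsilon/2-2C\epsilon^2)\Psi$. A small universal $\epsilon$ completes the proof. \qed

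\subsection*{B.7 Proof of Theorem \ref{thm:add}}
(a) Let $(\varphi_l)_{l\in E}$ be the unit electrical flow from arm $1$ to arm $-1$ of trial $j$, signed by the coding of each trial. Conservation of flow gives $\sum_l\varphi_l\tau_l=\tau_j$, and the energy is $\sum_l\varphi_l^2=\rho_j$. Potentials in the component of $j$ lie between those of the two terminals, so $|\varphi_l|\le\rho_j$.

Let $\widetilde d_j$ maximize $\sum_l\varphi_l\widehat V_l(f)$, an unbiased estimate of $V_j(f)$, over $\D_j$. Define $G_j$ from this estimate. Repeat the proof of \eqref{eq:margin} on all $mn$ observations, with weight $\varphi_l/\rho_j$ in trial $l$ and $h=v\log(emn/v)$. The squared weights sum to $n/\rho_j$. Since $\R_j(\widetilde d_j)\le G_j(\widetilde d_j)$, we obtain
\[
\E\R_j(\widetilde d_j)/2\le20\rho_jh/(nt)+C_0t^{1+\alpha},\qquad0<t\le1.
\]
Take $t=(\rho_jh/n)^{1/(2+\alpha)}$. If this exceeds one, use $\R_j\le2$ instead.

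(b) Designate an end of degree $\delta_j$ in each trial. Given a vertex set $\mathcal M$, call a trial good if its designated end is in $\mathcal M$ and its other end is not. Averaging over uniformly random sets shows that for some $\mathcal M$ the good trials carry at least a quarter of $\sum_j\delta_j^{-1/2}$.

Let the covariate be uniform. Put $u_a=0$ off $\mathcal M$, and $u_a(s)=h_a\xi_{as}$ on $\mathcal M$, where $h_a=\frac14[v/\{n\deg(a)\}]^{1/2}$. Breaking ties by a fixed order gives an acyclic Bayes family. Flipping $\xi_{as}$ costs divergence at most $6h_a^2\deg(a)n/v\le1/2$. By the argument opening Section B.5, each good trial has Bayes regret at least $\frac18\{v/(n\delta_j)\}^{1/2}$. Summing proves the claim. \qed

\end{document}
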